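# Gaussian Isoperimetry with a Second-moment Constraint: Off-center Balls and Worst-case Priors for Bayes-assisted Confidence Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist, Assisted by Bayes (FAB) confidence regions invert most powerful tests against a prior. For a scalar Gaussian mean, Cortinovis and Caron showed that their robust FAB regions approach those of an exponential-tilt prior when the observation is extreme. In $\mathbb R^d$, the acceptance regions of tilt priors are off-center balls. We prove that these balls solve an isoperimetric problem. In every dimension, among sets with given Gaussian measure and given Gaussian second moment, the Gaussian perimeter is minimized by a ball, a half-space or the complement of a ball, uniquely up to rotation. The Euclidean and Gaussian isoperimetric inequalities are limiting cases. We deduce that tilt priors are the exact worst case for the critical values of joint FAB regions. For $Y\sim\mathcal N(\theta,I_d)$ and any full-support prior with $\mathbb E[|\theta-y|^2\mid y]\le d+\xi^2$ for all $y$, the normalized FAB statistic is stochastically dominated by the noncentral $\chi^2_d(\xi^2)$ law, with equality only for a tilt prior. This gives a uniform bound on the volume of the regions, which is sharp for log-concave priors with $\xi$-Lipschitz log-density.

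## 1 Introduction

A joint confidence region for several effects can be made smaller where prior information suggests the effects lie, without giving up frequentist coverage. The FAB construction (Pratt, 1961, 1963; Yu and Hoff, 2018) does this optimally. It tests each candidate value against the marginal distribution of the data under the prior. Each test has its own critical value, which is rarely explicit in more than one dimension. It is therefore hard to tell how large the region can become when the prior is wrong.

Cortinovis and Caron (2024) studied this question for a scalar Gaussian mean. Under exponential or power-law tail conditions on the marginal likelihood, they proved that the length of the region is bounded. They also showed that, for extreme observations, the region approaches that of an improper *exponential-tilt* prior $e^{-a\theta}d\theta$. They left joint regions under non-product priors open.

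Their limit suggests that the tilt prior may be a worst case in a nonasymptotic sense, and in any dimension. Its acceptance regions are balls whose centers differ from the null value. To compare other priors with it, one needs an inequality for which all such balls are extremal. The Gaussian isoperimetric inequality does not serve, since its extremal sets are half-spaces. We prove the missing inequality and then make the comparison.

1. **Isoperimetry with a second-moment constraint.** Among sets with given Gaussian measure and second moment, the sets of least Gaussian perimeter are exactly the balls, half-spaces and complements of balls. We prove a stronger form in which the second moment is penalized.
2. **Worst-case priors.** For a Gaussian mean with identity covariance and a full-support prior of bounded influence, all FAB critical values are bounded by one noncentral chi-squared quantile. Only tilt priors attain the bound.
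3. **Uniform bounds for joint regions.** For these priors, the FAB region lies in an explicit convex confidence region of uniformly bounded volume.

The unconstrained Gaussian isoperimetric problem was solved by Sudakov and Tsirelson (1974) and Borell (1975). The closest refinements that we know involve the *first* moment of the set (Eldan, 2015; Barchiesi, Brancolini and Julin, 2017; Barchiesi and Julin, 2020). To our knowledge, the second-moment problem has not been solved before. We symmetrize a minimizer and study its generating curve, a strategy used for other radial densities by Morgan and Pratelli (2013), Boyer et al. (2016) and Chambers (2019). The new step is a Volterra equation with nonnegative kernel for the curvature. The passage from isoperimetry to a comparison of distributions follows the level-set method of Talenti (1976).

Section 2 sets up joint FAB regions. Section 3 states the isoperimetric results, and Section 4 their statistical consequences. Section 5 discusses related work and limitations. The proofs, and the published results that they use, are in the Supplementary Material.

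## 2 FAB framework for a Gaussian mean vector

Let $Y\mid\theta\sim\mathcal N(\theta,I_d)$ with $d\ge1$. A known covariance matrix, as in linear regression with known noise, reduces to this case by a linear change of variables. Write $\gamma$ for the standard Gaussian measure and $\phi$ for its density.

**Assumption 2.1.** The prior $\pi$ is a possibly improper Radon measure with support $\mathbb R^d$, and $f(y)=\int\phi(y-\theta)\,\pi(d\theta)$ is finite for every $y$.

The FAB test of $\theta$ accepts when $f(y)/\phi(y-\theta)$ is at most its null $(1-\alpha)$-quantile. For proper $\pi$, inverting these tests minimizes the prior expected volume among regions with coverage $1-\alpha$ (Pratt, 1961).

Put $\Lambda(y)=\log f(y)+|y|^2/2$. This is the log-Laplace transform of a measure with full support, so it is analytic, strictly convex and superlinear. Moreover,
$$\nabla\Lambda(y)=\widehat\theta(y):=\mathbb E[\theta\mid y],\qquad \nabla^2\Lambda(y)=\operatorname{Cov}(\theta\mid y)\succ0 .$$
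With $\Lambda^*(\theta)=\sup_x\{\theta\cdot x-\Lambda(x)\}$, define the *normalized FAB statistic*
$$T(y,\theta)=2\{\Lambda(y)+\Lambda^*(\theta)-\theta\cdot y\}.\tag{1}$$
It is twice the log-likelihood ratio, shifted so that its minimum over $y$ is zero. If $t_\alpha(\theta)$ is its null $(1-\alpha)$-quantile, the FAB confidence region is
$$C_\alpha(y)=\{\theta: T(y,\theta)\le t_\alpha(\theta)\}.\tag{2}$$
The statistic vanishes exactly at $\theta=\widehat\theta(y)$, the focal point identified by Cortinovis and Caron (2024).

**Exponential-tilt priors.** For $a\in\mathbb R^d$, let $\pi_a(d\theta)=e^{-a\cdot\theta}d\theta$. Then $\widehat\theta(y)=y-a$ and $T(y,\theta)=|y-\theta-a|^2$. The null law of $T$ is $\chi^2_d(|a|^2)$. In the variable $z=y-\theta$, the acceptance regions are the balls centered at $a$.

**Notation.** We write $B(a,\rho)$ for the ball with center $a$ and radius $\rho$. The Gaussian perimeter and second moment of a measurable set $E$ are
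$$\operatorname{Per}(E)=\int_{\partial^*E}\phi\,d\mathcal H^{d-1},\qquad M(E)=\int_E|z|^2\,d\gamma(z).$$
Here $\partial^*E$ is the reduced boundary, and $\operatorname{Per}(E)=\infty$ if $E$ does not have locally finite perimeter. Sets that differ by a null set are identified. A rotation means any orthogonal linear map.

## 3 Gaussian isoperimetry with a second-moment constraint

Our main result identifies all minimizers of the perimeter penalized by the second moment.

**Theorem 3.1.** *Let $d\ge1$, $\rho>0$ and $p\in(0,1)$. Consider the problem of minimizing*
$$\mathcal E_\rho(E)=\operatorname{Per}(E)+\frac{M(E)}{2\rho}\qquad\text{subject to }\gamma(E)=p.\tag{3}$$

1. *If $p\le\gamma(B(0,\rho))$, the minimizers are exactly the balls of radius $\rho$ and Gaussian measure $p$.*
2. *If $p>\gamma(B(0,\rho))$, the only minimizer is the centered ball of Gaussian measure $p$.*

*In particular, for every ball $B=B(a,\rho)$ and every measurable $E$ with $\gamma(E)=\gamma(B)$,*
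$$\operatorname{Per}(E)-\operatorname{Per}(B)\ \ge\ \frac{M(B)-M(E)}{2\rho},\tag{4}$$
*with equality if and only if $E$ is a rotation of $B$.*

In the first case, the penalty fixes the radius of the optimal ball and the measure fixes its distance from the origin.

Call a set *round* if it is a ball, a half-space or the complement of a ball. Varying $\rho$ solves the problem with two constraints.

**Corollary 3.1.** *Let $E\subseteq\mathbb R^d$ be measurable with $0<\gamma(E)<1$. There is a round set $B$, unique up to rotation, with $\gamma(B)=\gamma(E)$ and $M(B)=M(E)$. It satisfies*
$$\operatorname{Per}(E)\ge\operatorname{Per}(B),$$
*with equality if and only if $E$ is a rotation of $B$.*

**Remark 3.1.** Inequality (4) connects the two classical isoperimetric inequalities. If $\rho\to\infty$ at fixed measure, the ball becomes a half-space and the right side vanishes. This gives the Gaussian inequality.

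At the other extreme, apply (4) to $\varepsilon E$, with $E$ bounded, and to the centered ball of the same measure. The perimeters have order $\varepsilon^{d-1}$ and the right side is $O(\varepsilon^{d+1})$. Letting $\varepsilon\to0$ gives the Euclidean inequality.

**Remark 3.2.** Corollary 3.1 has a direct reading for tests. The test of $\theta_0$ with acceptance region $\theta_0+E$ has size $1-\gamma(E)$. The Laplacian of its power function at $\theta_0$ is $d\,\gamma(E)-M(E)$, which measures local power averaged over directions. For a smooth compact boundary, $\operatorname{Per}(E)$ is the rate at which a small adversarial displacement of the data can change the acceptance probability. At given size and local average power, round acceptance regions are therefore the least sensitive in this sense.

## 4 Worst-case priors for joint FAB regions

We measure the influence of the prior by the posterior mean squared distance between the parameter and the observation.

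**Assumption 4.1.** For some $\xi\ge0$ and all $y\in\mathbb R^d$,
$$\mathbb E[|\theta-y|^2\mid y]\le d+\xi^2.$$
Equivalently, $\Delta f\le\xi^2f$.

**Remark 4.1.** This holds for some $\xi$ exactly when the prior has bounded influence, meaning that $\widehat\theta(y)-y=\nabla\log f(y)$ is bounded. One direction is Jensen's inequality. Conversely, if $|\nabla\log f|\le K$, then
$$\mathbb E[e^{u\cdot(\theta-y)}\mid y]=e^{|u|^2/2}\frac{f(y+u)}{f(y)}\le e^{|u|^2/2+K|u|},$$
which bounds the second moments uniformly in $y$. The assumption thus covers the priors in Theorem 3.2 of Cortinovis and Caron (2024), including the horseshoe, and their products.

The tilt prior $\pi_a$ satisfies Assumption 4.1 with equality when $\xi=|a|$. The next result shows that it has the largest critical values in the class.

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, for every $\theta\in\mathbb R^d$ and $t>0$,*
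$$\Pr\nolimits_\theta\{T(Y,\theta)\le t\}\ \ge\ \Pr\{\chi^2_d(\xi^2)\le t\}.\tag{5}$$
*Equality holds for some pair $(\theta,t)$ if and only if $\pi$ is proportional to $\pi_a$ with $|a|=\xi$. It then holds for all pairs.*

*Let $q_\alpha(\xi)$ be the $(1-\alpha)$-quantile of $\chi^2_d(\xi^2)$. If $\xi=0$, the gap $q_\alpha(0)-t_\alpha(\theta)$ is also nondecreasing in the confidence level $1-\alpha$.*

By (5), the unknown function $t_\alpha(\theta)$ in (2) may be replaced by one tabulated number without losing validity. Let $V_\alpha(\xi)$ be the volume of a ball of radius $\sqrt{q_\alpha(\xi)}$. This is the volume of the FAB region under $\pi_a$ when $|a|=\xi$. Put
$$v=\frac1d\sup_y\operatorname{tr}\operatorname{Cov}(\theta\mid y),$$
so that $v\le1+\xi^2/d$ under Assumption 4.1.

**Corollary 4.1.** *Under Assumptions 2.1 and 4.1, let $\alpha\in(0,1)$ and*
$$\overline C_\alpha(y)=\{\theta:T(y,\theta)\le q_\alpha(\xi)\}.$$
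*For every $y$, this set is compact and convex and contains $C_\alpha(y)$. It therefore has coverage at least $1-\alpha$. Moreover,*
$$\operatorname{vol}C_\alpha(y)\le\operatorname{vol}\overline C_\alpha(y)\le v^{d/2}\,V_\alpha(\xi).\tag{6}$$

**Example 4.1.** Suppose that the log-density of $\pi$ is concave and $\xi$-Lipschitz. Then $\log f$ is $\xi$-Lipschitz, and it is concave by Prékopa's theorem. Hence
$$\Delta f/f=\Delta\log f+|\nabla\log f|^2\le\xi^2,\qquad v\le1.$$
It follows that $\operatorname{vol}C_\alpha(y)\le V_\alpha(\xi)$ for all $y$. The tilt prior belongs to this class, so the bound is sharp for every $d$, $\alpha$ and $\xi$.

The class contains the non-product prior $e^{-\kappa|\theta|}d\theta$, with $\xi=\kappa$, and the product Laplace prior of rate $\kappa$, with $\xi=\kappa\sqrt d$. For $d=1$, the Laplace FAB region is never longer than the limiting interval found by Cortinovis and Caron (2024).

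**Example 4.2.** The case $\xi=0$ is that of a superharmonic marginal, as under the prior $|\theta|^{2-d}d\theta$ for $d\ge3$ (Stein, 1981). Here (5) is a comparison with the central chi-squared law, and the right side of (6) is at most the volume of the classical confidence ball.

## 5 Discussion

Fixing the second moment enlarges the family of Gaussian isoperimetric sets from half-spaces to all round sets. The balls in this family are the acceptance regions of tilt priors. This makes those priors extremal at every parameter value and every confidence level.

The second moment also appears in dimensional forms of the logarithmic Sobolev inequality (Bakry and Ledoux, 2006). Theorem 3.1 is a result of the same kind for sets. Another way to exclude half-spaces is to impose central symmetry (Heilman, 2021; Barchiesi, Cagnetti and Julin, 2026; Milman, 2026). Our symmetrization destroys that symmetry, so the argument does not settle that problem.

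Brown, Casella and Hwang (1995) studied Pratt's regions for a multivariate normal mean. Tseng and Brown (1997) inverted off-center balls to obtain exact regions, and established their volume reduction by a combination of analysis and numerical calculation. Casella and Hwang (2012) survey this literature.

Our statistical results require a Gaussian likelihood with known covariance. We do not claim that (6) is sharp when $v\ne1$. It would be useful to know whether Theorem 4.1 has a counterpart with an estimated variance.

# Supplementary Material

The background results (B1)–(B4) are stated in Section S3. Boundary integrals are with respect to $\mathcal H^{d-1}$. We write $n$ for the outer unit normal and $H$ for the sum of the principal curvatures, so that $H=(d-1)/R$ for a ball of radius $R$.

## S1 Proofs of Section 3

### S1.1 Proof of Theorem 3.1

#### Step 1: existence and the Euler–Lagrange equation

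A minimizing sequence for (3) has locally bounded Euclidean perimeter. Along a subsequence, the indicators converge almost everywhere. Then $\gamma$ and $M$ converge by dominated convergence, and $\operatorname{Per}$ is lower semicontinuous. Hence a minimizer exists.

Let $E$ be any minimizer. Since $0<p<1$, there is a smooth compactly supported vector field with nonzero Gaussian flux through $\partial^*E$. Its flow changes $\gamma(E)$ by any prescribed small amount $\delta$, and changes $\mathcal E_\rho(E)$ by at most $C|\delta|$. We call this a *volume correction*.

Suppose that $d\ge2$. We can choose two such fields with disjoint supports. Any change of $E$ inside a small ball can then be corrected outside that ball. Therefore
$$\operatorname{Per}(E)\le\operatorname{Per}(E')+Cr^d$$
whenever $E\triangle E'$ is compactly contained in a ball of small radius $r$, locally uniformly in its center. Comparing $E$ with its union with a ball bounds the perimeter inside the ball by $Cr^{d-1}$. Since $\phi$ is positive and Lipschitz, the hypothesis of (B1) follows.

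The first variation and elliptic regularity now show that $\partial^*E$ is smooth and that, for a single constant $c$,
$$H-z\cdot n+\frac{|z|^2}{2\rho}=c\qquad\text{on }\partial^*E.\tag{S1}$$
If $d=1$, then $E$ is a locally finite union of intervals. Varying the endpoints gives (S1) with $H=0$.

#### Step 2: minimizers are bounded

Apply the divergence theorem to $\phi(z)z/|z|$ on $E\setminus B(0,R)$. The divergence of this field is $\{(d-1)/|z|-|z|\}\phi$. For almost every $R$, we obtain
$$\int_{E\cap\partial B(0,R)}\phi\ \le\int_{\partial^*E\setminus B(0,R)}\phi+\int_{E\setminus B(0,R)}|z|\,d\gamma .$$
Consequently,
$$\operatorname{Per}(E\cap B(0,R))\le\operatorname{Per}(E)+\int_{E\setminus B(0,R)}|z|\,d\gamma .$$
For large $R$, restore the measure of $E\cap B(0,R)$ by the volume correction of Step 1. Minimality gives
$$0\le\int_{E\setminus B(0,R)}\Big(|z|-\frac{|z|^2}{2\rho}+C\Big)\,d\gamma ,$$
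where $C$ does not depend on $R$. The integrand is negative when $R$ is large. Hence $E$ is bounded.

#### Step 3: a smooth symmetric minimizer

Let $d\ge2$ and fix a unit vector $e$. Let $E^*$ be the spherical symmetral of $E$ about $e$, as defined in (B2). It has the same values of $\gamma$ and $M$ as $E$. Since $\phi$ is radial, (B2) gives $\operatorname{Per}(E^*)\le\operatorname{Per}(E)$. Thus $E^*$ is a bounded minimizer and Step 1 applies to it. From now on, $c$ denotes its constant in (S1).

We claim that $\partial E^*$ has no singular points. By (B1), we may assume that $d\ge8$. The singular set is invariant under the group $O(d-1)$ of rotations fixing $e$. Orbits off the axis $\mathbb Re$ have dimension $d-2$, so any singular point lies on the axis.

A blow-up at a point of the axis is a perimeter-minimizing cone invariant under $O(d-1)$. Near a regular point off the axis, its boundary is a circular cone about the axis. Such a cone has zero mean curvature only if it is the hyperplane $e^\perp$. The blow-up is therefore a half-space, and the point is regular by (B1).

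So $\Sigma=\partial E^*$ is a compact smooth hypersurface of revolution.

#### Step 4: every component of $\Sigma$ is a sphere

Take a plane containing the axis, with coordinate $x$ along $e$ and coordinate $r$ across it. By symmetry, the normal $n=(n_x,n_r)$ at points of this plane lies in the plane, and it equals $\pm e$ on the axis. Hence the plane meets $\Sigma$ in finitely many smooth closed curves, which cross the axis at right angles.

Parametrize these curves by arclength, with
$$z'=(x',r')=(-n_r,n_x).$$
The indicator of $E^*$ is nonincreasing in the angle from $e$. For $r>0$, this gives $xn_r-rn_x\ge0$. Writing $\phi(s)$ for $\phi(z(s))$, we conclude that
$$\phi'=-\phi\,z\cdot z'=\phi\,(xn_r-rn_x)\ge0\qquad\text{where }r>0.\tag{S2}$$

A closed curve inside $\{r>0\}$ would have constant $|z|$ by (S2), which is impossible. Each component of $\Sigma$ is therefore generated by an arc $z(s)$, $0\le s\le L$, with
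$$r(0)=r(L)=0,\qquad r'(0)=1,\qquad r>0\ \text{ on }(0,L).$$

Define $k_1$ by $n'=k_1z'$, and let $k_2=n_r/r$. Then $H=k_1+(d-2)k_2$, also when $d=2$. Since $n_r'=k_1r'$, the function $k_2$ extends continuously to both endpoints, where it equals $k_1$. Put
$$w=k_2-\frac1\rho,\qquad \eta=k_1-k_2,\qquad h=H-\frac{d-1}{\rho}=\eta+(d-1)w .$$
Differentiating $n_r=rk_2$ gives $rw'=r'\eta$. Differentiating (S1) gives $h'=(k_1-1/\rho)\,z\cdot z'$, that is,
$$\phi h'=-\phi'(\eta+w).$$
These two relations imply
$$(\phi h)'=(d-2)\,\phi'w,\qquad (r^{d-1}\phi\eta)'=r^{d-1}(\phi h'+\phi'\eta)=-r^{d-1}\phi'w.\tag{S3}$$

Integrate both identities from $0$, using $\eta(0)=0$ and $(d-1)w=h-\eta$. For $0<s<L$,
$$(d-1)\phi(s)w(s)=(d-1)\phi(0)w(0)+\int_0^s\Big[d-2+\Big(\frac{r(\tau)}{r(s)}\Big)^{d-1}\Big]\phi'(\tau)\,w(\tau)\,d\tau.\tag{S4}$$
By (S2), the kernel of this Volterra equation is nonnegative. Integrating the second identity in (S3) over the whole arc also gives
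$$\int_0^L r^{d-1}\phi'\,w\,ds=0.\tag{S5}$$

*Case $w(0)\ne0$.* At a first zero of $w$ in $(0,L)$, the right side of (S4) would be nonzero. Hence $w$ keeps a strict sign on $[0,L)$. Equations (S2) and (S5) then force $\phi'\equiv0$. The component is a sphere centered at the origin.

*Case $w(0)=0$.* Fix $s_1<L$. Since $r'(0)=1$, the ratio $r(\tau)/r(s)$ is bounded for $0<\tau\le s\le s_1$. Thus (S4) gives $|w(s)|\le C\int_0^s|w|$ on $[0,s_1]$, and Gronwall's inequality yields $w\equiv0$.

By (S3), $\eta\equiv0$ as well, so $k_1=k_2=1/\rho$. Hence $z-\rho n$ is a constant point $ae$ of the axis. The component is $\partial B(ae,\rho)$, and $n$ points out of this ball. On it, $xn_r-rn_x=ar/\rho$, so $a\ge0$ by (S2). Also $z\cdot n=(|z|^2+\rho^2-a^2)/(2\rho)$, so (S1) becomes
$$c=\frac{d-1}{\rho}-\frac\rho2+\frac{a^2}{2\rho}.\tag{S6}$$
Since $c$ determines $a\ge0$, at most one component of $\Sigma$ is not centered at the origin.

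#### Step 5: centered components

This step applies to any minimizer, in any dimension $d\ge1$. Suppose that $\partial B(0,R)$ is an isolated part of its boundary, with $n=\epsilon z/R$ and $\epsilon=\pm1$. Equation (S1) reads
$$\epsilon\Big(\frac{d-1}{R}-R\Big)+\frac{R^2}{2\rho}=c.\tag{S7}$$
We show that $\epsilon=1$ and $R\ge\rho$.

Replace this sphere by a nearby sphere $\partial B(b,R')$, and leave the rest of the boundary fixed. The quantity $\mathcal E_\rho-c\gamma$ changes by $\Gamma(b,R')-\Gamma(0,R)$, where
$$\Gamma(b,R')=\int_{\partial B(b,R')}\phi+\epsilon\int_{B(b,R')}\Big(\frac{|z|^2}{2\rho}-c\Big)\,d\gamma .$$
The function $\Gamma$ is smooth and rotation invariant in $b$. By (S7), $\partial_{R'}\Gamma(0,R)=0$.

By the implicit function theorem, a choice $R'=R+O(|b|^2)$ preserves the Gaussian measure. The resulting change of $\mathcal E_\rho$ is
$$\frac{|b|^2}{2d}\,\Delta_b\Gamma(0,R)+o(|b|^2).$$
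Use $\Delta\phi=(|z|^2-d)\phi$ in the first term of $\Gamma$ and the divergence theorem in the second. With (S7), this gives
$$\frac{\Delta_b\Gamma(0,R)}{\operatorname{Per}(B(0,R))}=R^2-d+\frac{\epsilon R}{\rho}-\epsilon R\Big(\frac{R^2}{2\rho}-c\Big)=\frac{\epsilon R}{\rho}-1 .$$
Minimality makes this nonnegative. Hence $\epsilon=1$ and $R\ge\rho$.

#### Step 6: there is only one component

Let $d\ge2$. By Steps 4 and 5, each component of $\Sigma$ is a sphere whose normal points away from its center. Suppose that both $\partial B(0,R)$ and $\partial B(ae,\rho)$ occur, with $a>0$. Comparing (S6) and (S7) gives
$$(R-\rho)^2-a^2=2\rho(d-1)\Big(\frac1\rho-\frac1R\Big)\ge0 .$$
Thus $R\ge\rho+a$, and the off-center sphere lies inside the centered one. The components of $\Sigma$ are therefore nested.

If there were two or more components, consider the connected region between the outermost two. It would belong to $E^*$ because of the normal on the outer sphere. It would belong to the complement because of the normal on the inner sphere. This is a contradiction. Hence $E^*$ is either a ball of radius $\rho$ or a centered ball of radius at least $\rho$.

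Now let $d=1$. Equation (S1) says that $(z-\rho n)^2=a^2$ at every endpoint of $E$, for one $a\ge0$. Right endpoints lie in $\{\rho\pm a\}$ and left endpoints lie in $\{-\rho\pm a\}$. So the bounded set $E$ is either an interval of length $2\rho$ or symmetric about $0$. In the symmetric case, Step 5 applies to each pair of opposite endpoints. It shows that $E=(-R,R)$ with $R\ge\rho$.

#### Step 7: all minimizers

Let $d\ge2$, and let $\mu_E$ and $\mu_{E^*}$ be the measures in (B2). Both sets are minimizers with the same second moment, so their Gaussian perimeters are equal. Since $\mu_{E^*}\le\mu_E$ and $\phi>0$, it follows that $\mu_{E^*}=\mu_E$.

Thus $E$ has the same Euclidean perimeter and volume as the ball $E^*$. By (B3), $E$ is a ball of the same radius. The function $\gamma(B(a,R))$ is strictly decreasing in $|a|$, so $E$ is a rotation of $E^*$.

In every dimension, then, each minimizer is a ball of radius $\rho$ or a centered ball of larger radius. The first kind has measure at most $\gamma(B(0,\rho))$, and the second has larger measure. In either case, $p$ determines the ball up to rotation. A minimizer exists and the problem is rotation invariant, so all these balls are minimizers. ∎

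### S1.2 Proof of Corollary 3.1

Let $p=\gamma(E)$, and let $R_p$ be the radius of the centered ball of measure $p$. For $-1/R_{1-p}\le\kappa\le1/R_p$, define a set $B_\kappa$ of measure $p$ as follows.

- For $\kappa>0$, it is the ball $B(ae,1/\kappa)$ with $a\ge0$.
- For $\kappa=0$, it is the half-space $\{z\cdot e>b\}$.
- For $\kappa<0$, it is the complement of $B(-ae,1/|\kappa|)$ with $a\ge0$.

In each case, the measure determines $a$ or $b$. Every round set of measure $p$ is a rotation of some $B_\kappa$.

The indicator of $B_\kappa$ is continuous in $\kappa$, in $L^1(\gamma)$. This is clear for $\kappa\ne0$. As $\kappa\downarrow0$, the number $a-1/\kappa$ stays bounded, because otherwise the measure would approach $0$ or $1$ along a subsequence. Every subsequential limit is then a half-space $\{z\cdot e>b\}$ of measure $p$, which is $B_0$. The limit $\kappa\uparrow0$ is treated by taking complements.

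It follows that $M(B_\kappa)$ is continuous. The two ends of the family are a centered ball and the complement of a centered ball. They respectively minimize and maximize $M$ among sets of measure $p$. Hence $M(B_\kappa)=M(E)$ for some $\kappa$.

For any such $\kappa$, the inequality and its equality case follow from (4) if $\kappa>0$. They follow from (4) applied to complements if $\kappa<0$, and from (B3) if $\kappa=0$.

Finally, suppose that two round sets have the same measure and second moment. Each has perimeter at most that of the other. By the equality case, they are rotations of one another. ∎

## S2 Proofs of Section 4

### S2.1 Proof of Theorem 4.1

Fix $\theta$ and define
$$\psi(z)=\tfrac12T(\theta+z,\theta),\qquad K_t=\{\psi\le t\},\qquad F(t)=\gamma(K_t).$$
The function $\psi$ is smooth, has positive definite Hessian and tends to infinity. Its minimum is zero, attained at a single point $z_0$. For $t>0$, the set $K_t$ is thus a smooth convex body, and the coarea formula gives
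$$F'(t)=\int_{\partial K_t}\frac{\phi}{|\nabla\psi|}>0.$$
Let $F_\zeta(t)=\Pr\{\chi^2_d(\zeta^2)\le2t\}$. We must prove that $F\ge F_\xi$.

#### A differential inequality

The function $g=e^\psi\phi$ is a constant multiple of $f(\theta+\cdot)$. Hence $\Delta g\le\xi^2g$. Two applications of the divergence theorem give
$$e^{-t}\int_{K_t}\Delta g\,dz=\int_{\partial K_t}(|\nabla\psi|-z\cdot n)\,\phi=\int_{\partial K_t}|\nabla\psi|\,\phi-d\,F(t)+M(K_t).$$
For any $\rho>0$, we have $\rho^2/|\nabla\psi|\ge2\rho-|\nabla\psi|$. Therefore
$$\begin{aligned}\rho^2F'(t)&\ge2\rho\,\mathcal E_\rho(K_t)-d\,F(t)-e^{-t}\int_{K_t}\Delta g\,dz\\&\ge2\rho\,\mathcal E_\rho(K_t)-d\,F(t)-\xi^2G(t),\end{aligned}\tag{S8}$$
where
$$G(t)=\int_{K_t}e^{\psi-t}\,d\gamma=F(t)-\int_0^te^{s-t}F(s)\,ds>0.\tag{S9}$$

Now consider the tilt prior $\pi_a$ with $|a|=\zeta$, and take $\rho=\sqrt{2t}$. Its sublevel set is $B(a,\rho)$, its gradient has length $\rho$ on the boundary, and its function $g$ satisfies $\Delta g=\zeta^2g$. Both steps in (S8) are then equalities. With $G_\zeta$ defined from $F_\zeta$ as in (S9), we obtain
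$$2tF_\zeta'(t)=2\rho\,\mathcal E_\rho(B(a,\rho))-d\,F_\zeta(t)-\zeta^2G_\zeta(t).\tag{S10}$$

If $F(t)=F_\zeta(t)$, Theorem 3.1 gives $\mathcal E_\rho(K_t)\ge\mathcal E_\rho(B(a,\rho))$. Subtracting (S10) from (S8) yields
$$F(t)=F_\zeta(t)\quad\Longrightarrow\quad2t\{F'(t)-F_\zeta'(t)\}\ge\zeta^2G_\zeta(t)-\xi^2G(t).\tag{S11}$$

#### Behavior near zero

Write $\ell=\log f$, with derivatives evaluated at $\theta+z_0$. Then $z_0=-\nabla\ell$ and $\nabla^2\psi(z_0)=I+\nabla^2\ell$. A positive definite matrix $A$ satisfies $\det A\le e^{\operatorname{tr}A-d}$. A quadratic expansion of $\psi$ at $z_0$ therefore gives
$$\lim_{t\downarrow0}\frac{F(t)}{F_0(t)}=\frac{e^{-|\nabla\ell|^2/2}}{\sqrt{\det(I+\nabla^2\ell)}}\ge e^{-(|\nabla\ell|^2+\Delta\ell)/2}\ge e^{-\xi^2/2}.$$
The same expansion gives $F_\zeta(t)/F_0(t)\to e^{-\zeta^2/2}$.

#### Comparison

Fix $\zeta>\xi$. By these limits, $F>F_\zeta$ for small $t>0$. Suppose that the two functions meet, and let $t>0$ be the first such point. Then $F'(t)\le F_\zeta'(t)$.

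On the other hand, (S9) gives $0<G(t)\le G_\zeta(t)$. The right side of (S11) is thus positive, a contradiction. Hence $F>F_\zeta$ on $(0,\infty)$. Letting $\zeta\downarrow\xi$ proves (5).

#### Equality

Suppose that $F(t)=F_\xi(t)$ for some $t>0$. Since $F\ge F_\xi$ everywhere, we have $F'(t)=F_\xi'(t)$ and $G(t)\le G_\xi(t)$. Every inequality leading to (S11), with $\zeta=\xi$, must then be an equality.

By Theorem 3.1, $K_t=B(a,\sqrt{2t})$ for some $a$ with $|a|=\xi$. Equality in the second step of (S8) gives $\Delta g=\xi^2g$ on $K_t$. The function
$$g_a(z)=e^{|z-a|^2/2}\phi(z)$$
solves the same equation and agrees with $g$ on $\partial K_t$. By the maximum principle, $g=g_a$ on $K_t$. By analyticity, $g=g_a$ everywhere.

Thus $f(y)$ is proportional to $e^{-a\cdot y}$. Uniqueness of Laplace transforms shows that $\pi$ is proportional to $\pi_a$. The converse was computed in Section 2.

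#### The case $\xi=0$

Define $\rho(t)$ by $\gamma(B(0,\rho(t)))=F(t)$, and write $B=B(0,\rho(t))$. Then $F'=\rho'\operatorname{Per}(B)$. The divergence theorem gives $d\,\gamma(B)-M(B)=\rho\operatorname{Per}(B)$.

Apply (S8) with this value of $\rho$, and then Theorem 3.1:
$$\rho^2\rho'\operatorname{Per}(B)\ge2\rho\operatorname{Per}(B)+M(B)-d\,\gamma(B)=\rho\operatorname{Per}(B).$$
Hence $\rho(t)^2-2t$ is nondecreasing. When $F(t)=1-\alpha$, this quantity equals $q_\alpha(0)-t_\alpha(\theta)$. ∎

### S2.2 Proof of Corollary 4.1

Write $q=q_\alpha(\xi)$. By (5), $t_\alpha(\theta)\le q$ for all $\theta$, so $C_\alpha(y)\subseteq\overline C_\alpha(y)$. The latter set is closed and convex because $\Lambda^*$ is finite and convex.

Let $\theta\in\overline C_\alpha(y)$, let $\omega$ be a unit vector, and let $s>0$. By (1) and the definition of $\Lambda^*$,
$$\theta\cdot(y+s\omega)-\Lambda(y+s\omega)\le\Lambda^*(\theta)\le\frac q2+\theta\cdot y-\Lambda(y).$$
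The support function of $\overline C_\alpha(y)$ at $\omega$ is therefore at most
$$\frac{q/2+\Lambda(y+s\omega)-\Lambda(y)}{s}.$$
In particular, the set is compact.

Since $\Delta\Lambda\le v\,d$, the function $u\mapsto\Lambda(y+u)-v|u|^2/2$ is superharmonic. The average of $\Lambda(y+s\omega)-\Lambda(y)$ over $\omega$ is thus at most $vs^2/2$. Taking $s=\sqrt{q/v}$ bounds the average of the support function by $\sqrt{qv}$. Urysohn's inequality (B4) now gives (6). ∎

## S3 Background results

Here $P_0(E;U)$ denotes the Euclidean perimeter of $E$ in $U$.

**(B1) Regularity of almost minimizers** (Tamanini, 1984; see also Maggi, 2012, Part III). Let $d\ge2$, and let $E$ have locally finite perimeter. Suppose that, locally uniformly in $x$ and for all small $r$,
$$P_0(E;B(x,r))\le P_0(E';B(x,r))+Cr^d\qquad\text{whenever }E\triangle E'\Subset B(x,r).$$
After changing $E$ on a null set, the following hold.

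- The reduced boundary is a $C^{1,\beta}$ hypersurface for some $\beta>0$, and it is relatively open in $\partial E$.
- The singular set $\partial E\setminus\partial^*E$ is empty for $d\le7$. Otherwise it has Hausdorff dimension at most $d-8$.
- At every boundary point, a sequence of blow-ups converges to a nontrivial perimeter-minimizing cone. If that cone is a half-space, the point is regular.

**(B2) Spherical symmetrization** (Cagnetti, Perugini and Stöger, 2020, Theorem 1.1). Let $d\ge2$, and let $E$ have finite Euclidean volume and perimeter. Form $E^*$ by replacing each section $E\cap\partial B(0,R)$ with the spherical cap of equal area centered at $Re$. For Borel sets $A\subseteq(0,\infty)$, put
$$\mu_E(A)=P_0(E;\{z:|z|\in A\}).$$
Then $E^*$ has finite perimeter, and $\mu_{E^*}(A)\le\mu_E(A)$ for every such $A$.

**(B3) Classical isoperimetry with equality cases.** Among sets of given finite positive Lebesgue measure, the minimizers of Euclidean perimeter are exactly the balls (Maggi, 2012, Chapter 14). Among sets of given Gaussian measure in $(0,1)$, the minimizers of Gaussian perimeter are exactly the half-spaces (Sudakov and Tsirelson, 1974; Borell, 1975; Carlen and Kerce, 2001).

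**(B4) Urysohn's inequality** (Schneider, 2014, Chapter 7). Let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $\bar h$ be the average of its support function over the unit sphere. Then $\operatorname{vol}K\le\operatorname{vol}B(0,\bar h)$.
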